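# Self-Exploring Transformers: Small-Radius Online Alignment Has Quasi-Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-exploring alignment methods add one optimism term to the Direct Preference Optimization (DPO) loss. Their guarantees depend on coefficients that are known to be small for linear models, while the language models they train are nonlinear and autoregressive. We determine the sample complexity of online alignment for smooth autoregressive networks, including transformers with all blocks trained, when fine-tuning moves $d$ parameters by at most a fraction $\rho\le 1/2$ of a radius of analyticity. This radius depends on the depth and on norm bounds of the pretrained network, and not otherwise on the width, the vocabulary or the response length $H$. We assume Bradley–Terry feedback, a bounded true reward and a realizable optimal policy. Then exact minimization of the self-exploration objective has $\tilde O(\sqrt T)$ regret and finds an $\varepsilon$-optimal policy with $d^{O(k)}\,\mathrm{poly}(H)\,\tilde O(\varepsilon^{-2})$ comparisons, where $k=\lceil\log(4H)/\log(1/\rho)\rceil$. No coverage condition is needed. Conversely, when each of $d$ and $H$ exceeds a fixed polynomial in $1/\rho$ and the logarithm of the other, every algorithm needs $d^{\Omega(k)}$ comparisons. This holds already for a binary vocabulary and one gated tanh layer on frozen features. For fixed $\rho$, the worst-case cost in this range is therefore $d^{\Theta(\log H)}$, and self-exploration attains it. With ReLU in place of tanh, the cost is exponential in a power of the problem size. Our bounds count comparisons, not computation.

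## 1 Introduction

Online alignment improves a language model by collecting preferences on responses that the model itself generates. A model that only samples what it already favors may never see the best responses. *Self-Exploring Language Models* (SELM; Zhang et al., 2024) address this with an optimism term in the DPO loss, as do the concurrent methods of Xie et al. (2024) and Cen et al. (2024). The term needs no uncertainty estimate, so it can be applied directly to a large neural network.

The theory of these methods has not reached such networks. The regret bound of SELM depends on a preference-based eluder coefficient, which is evaluated only for policies that are log-linear in fixed features of the *whole response*. The log-probability of a response under a language model is instead a sum of $H$ separately normalized, nonlinear functions of the weights. Small changes to each token can multiply the probability of a response by $e^{\Omega(H)}$. It has thus been unclear whether self-exploration avoids an exponential cost on the models it was designed for, and whether any method has a polynomial cost.

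In this paper we answer both questions for smooth networks that are fine-tuned within a small neighborhood of their pretrained weights. Let $d$ be the number of trained parameters, and let $\rho\le 1/2$ be the size of the neighborhood relative to a radius of analyticity. Suppose that the optimal policy lies in this neighborhood and that the true reward is bounded. In the parameter range of Theorem 5.2, the worst-case number of comparisons needed for constant accuracy is

$$
d^{\,\Theta(\log H/\log(1/\rho))}. \tag{1.1}
$$

The upper bound is attained by the SELM objective, using ordinary samples from the trained model. The lower bound applies to every algorithm, including those that reset to prefixes or write arbitrary responses. The cost is polynomial when $\rho$ is an inverse power of $H$, and it is superpolynomial when $\rho$ is constant.

The exponent in (1.1) is the degree at which a Taylor polynomial approximates the log-likelihood of a response to within one nat. This fact alone does not prove the upper bound. Exploration can amplify an approximation error by the square root of the number of features, and the number of monomials grows much faster than the Taylor error decays. We get around this in two steps.

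First, the Taylor remainder of a smooth network is an inner product of a short vector that depends on the weights and a short vector that depends on the response. An error of this form is not amplified. Second, the implicit reward of DPO is a log-density ratio. Once its error is below one nat, the optimal policy covers most of what the learner samples, and no further structure is needed. The Taylor degree therefore does not grow with the target accuracy.

For the lower bound, we hide a rewarded set of responses among $d^{\Omega(\log H/\log(1/\rho))}$ candidates. The optimal policy reaches this set through many tiny logit shifts, which a network can express using only its high-degree terms.

## 2 Related Work

**Optimistic Online Alignment.** The objective we analyze is due to Zhang et al. (2024), Xie et al. (2024) and Cen et al. (2024), and builds on Liu et al. (2023). Its existing guarantees use linear rewards, coverability, or coefficients of eluder type (Zhong et al., 2022). Chen et al. (2025) and Li and Yan (2025) study how to avoid exponential dependence on the reward range, and the latter analyze the variant anchored at the previous checkpoint in multi-armed bandits. We keep the usual dependence on the reward range. Our subject is the dependence on the policy class.

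**Autoregressive Structure and Coverage.** Foster et al. (2025) give a sample-efficient algorithm that resets to prefixes when the optimal regularized value function is linear in known token-level features. They also establish computational barriers for training-time exploration. Kim et al. (2026) and Huang et al. (2026) analyze on-policy training of linear softmax policies in terms of coverage. Our upper bound allows the features to be trained and uses neither resets nor coverage. To our knowledge, it is the first subexponential guarantee of this kind for multi-layer autoregressive policies beyond their linearization.

**Exploration with Neural Networks.** Neural bandit guarantees usually linearize a very wide network (Zhou et al., 2020; Verma et al., 2024). Outside that regime, a ReLU unit can hide an exponentially rare action (Dong et al., 2021), and degree-$p$ ridge rewards can cost $d^{\Omega(p)}$ samples (Huang et al., 2021; Rajaraman et al., 2024). We borrow the use of nearly orthogonal directions from these lower bounds. They place the network on a reward over a very large action set. Our network predicts one binary token at a time, and it must represent every conditional of the optimal policy.

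**Techniques.** Embedding smooth networks in a kernel space goes back to Shalev-Shwartz et al. (2011) and Zhang et al. (2016). Our treatment of large errors uses the idea of critical information gain (Du et al., 2021) and a spectral truncation as in Vakili et al. (2021). The amplification it avoids is described by Du et al. (2020) and Lattimore et al. (2020). For small errors we use the coverability potential of Xie et al. (2023). The likelihood argument is standard (Zhang, 2006), and the regret decomposition follows Xie et al. (2024). The new parts are the split at one nat, the length-independent expansion for transformers, and the autoregressive lower bound.

## 3 Background

**Autoregressive Language Models.** A prompt $x$ is drawn from a distribution $\nu$ on a finite set. A response $y=(y_1,\dots,y_H)$ consists of $H$ tokens from a finite vocabulary. A state $s=(x,y_{<h})$ is a prompt together with a prefix, and a policy generates $y$ with probability $\pi(y\mid x)=\prod_h\pi(y_h\mid x,y_{<h})$. The reference policy $\pi_{\rm ref}$ has full support.

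**Reinforcement Learning from Human Feedback.** In a comparison, $y$ is preferred to $y'$ with probability $\sigma(r(x,y)-r(x,y'))$, independently of the past. Here $\sigma$ is the logistic function and $r$ is an unknown reward. For a given $\beta\in(0,1]$, the goal is to maximize

$$
\mathcal J(\pi)=\mathbb E_{x\sim\nu,\,y\sim\pi}[r(x,y)]-\beta\,\mathbb D_{\rm KL}(\pi\,\|\,\pi_{\rm ref}),
$$

where the divergence is averaged over prompts. The maximizer is $\pi^*\propto\pi_{\rm ref}\,e^{r/\beta}$, and

$$
\mathcal J(\pi^*)-\mathcal J(\pi)=\beta\,\mathbb D_{\rm KL}(\pi\,\|\,\pi^*). \tag{3.1}
$$

The regret of policies $\pi_1,\dots,\pi_T$ is $\mathcal R(T)=\sum_{t}[\mathcal J(\pi^*)-\mathcal J(\pi_t)]$.

**Direct Alignment.** DPO (Rafailov et al., 2023) assigns to $\pi_\theta$ the implicit reward $\hat r_\theta=\beta\log(\pi_\theta/\pi_{\rm ref})$. Its loss on the first $t$ comparisons, with winners $y_{w,i}$ and losers $y_{l,i}$, is

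$$
\mathcal L_t(\theta)=-\sum_{i\le t}\log\sigma\bigl(\hat r_\theta(x_i,y_{w,i})-\hat r_\theta(x_i,y_{l,i})\bigr).
$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Self-Exploring Transformers

### 4.1 Smooth Fine-Tuning

We let $\theta\in\mathbb R^d$ be the scaled displacement from the pretrained weights, so that $\theta=0$ gives $\pi_{\rm ref}$. For a multi-index $\mathbf j$, write $\theta^{\mathbf j}=\prod_i\theta_i^{j_i}$ and $|\mathbf j|=\sum_i j_i$.

**Assumption 4.1 (Smooth Fine-Tuning).** For $\theta\in[-1,1]^d$, all states $s$ and all tokens $a$,

$$
\log\frac{\pi_\theta(a\mid s)}{\pi_{\rm ref}(a\mid s)}=\sum_{\mathbf j\ne0}\gamma_{\mathbf j}(s,a)\,\theta^{\mathbf j},
\qquad
\sum_{\mathbf j\neq 0}\max_{s,a}|\gamma_{\mathbf j}(s,a)|\le1 .
$$

Training is restricted to a compact set $\Theta\subseteq[-\rho,\rho]^d$, where $0<\rho\le1/2$.

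**Assumption 4.2 (Realizability).** We have $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta$, and $|r(x,y)-r(x,y')|\le R$ for all $x,y,y'$.

Assumption 4.1 concerns a single token. It allows responses to have likelihood ratios of $e^{\Omega(\rho H)}$. We now show that standard architectures satisfy it.

**Definition 4.3 (Smooth Network).** Fix $A\ge2$, $L\ge1$ and $\tau>0$. The inputs at each position are arbitrary frozen functions of the text so far, such as embeddings or outputs of frozen layers. The network performs $L$ operations. Each acts on previously computed vectors and is one of the following.

1. An affine map $h\mapsto(W+\Delta W(\theta))h+b$. Every row of $W$ has $\ell_1$ norm at most $A$. The entries of $\Delta W(\theta)$ are polynomials without constant term, and in each row the absolute values of all their coefficients sum to at most $\tau$.
2. A coordinatewise sum or product of two vectors.
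3. A coordinatewise tanh, sigmoid, SiLU or GELU.
4. A normalization $h\mapsto h/\sqrt v$ of $h\in\mathbb R^n$, where $v=\varsigma+n^{-1}\sum_ih_i^2$ and $\varsigma\ge0$ is fixed.
5. Causal multi-head softmax attention on given query, key and value vectors. Scores are scaled inner products plus any fixed bias, and the absolute scale times the head dimension is at most $A$.

The logits are $Uh$, where $h$ is the last vector and $U$ is frozen with $\sum_i\max_a|U_{ai}|\le A$. At $\theta=0$, all input and computed vectors have entries in $[-A,A]$, and every normalization has $v\ge1/A$.

A transformer block takes a bounded number of these operations. Full fine-tuning of a matrix with $n$ columns corresponds to $\Delta W_{ij}=\tau\theta_{ij}/n$. A rank-$q$ adapter corresponds to $\Delta W_{ij}=\frac{\tau}{nq}\sum_{l\le q}\theta_{il}\theta'_{lj}$.

**Proposition 4.4.** *There is an absolute constant $C$ such that every network in Definition 4.3 with $\tau\le A^{-CL}$ has the expansion in Assumption 4.1.*

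The proof is in Appendix A. Given $A$ and $L$, the radius $A^{-CL}$ is independent of the context length, the vocabulary, the width and the number of heads. It is a worst-case estimate, and it is small for deep networks or large $A$.

### 4.2 Algorithm

Algorithm 1 minimizes the SELM objective. The optimism term and the second response use an anchor policy. The anchor may be the reference model, as in the proof of Zhang et al. (2024), or the previous checkpoint, as in their pseudocode. The DPO loss always uses the original $\pi_{\rm ref}$, since resetting it there would change the target $\pi^*$.

> **Algorithm 1: Self-exploration**
>
> **Input:** parameter set $\Theta$, number of rounds $T$, optimism coefficient $\alpha$.
>
> For $t=1,\dots,T$:
>
> 1. Choose the anchor $q_t\in\{\pi_{\rm ref},\pi_{t-1}\}$, with $q_1=\pi_{\rm ref}$.
> 2. Set $\pi_t=\pi_{\theta_t}$, where
> $$\theta_t\in\arg\min_{\theta\in\Theta}\ \mathcal L_{t-1}(\theta)+\alpha\,\mathbb E_{x\sim\nu,\,y\sim q_t}[\log\pi_\theta(y\mid x)].$$
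> 3. Draw $x_t\sim\nu$. Independently draw $y_t\sim\pi_t(\cdot\mid x_t)$ and $y_t'\sim q_t(\cdot\mid x_t)$, and obtain their comparison.
>
> **Output:** the uniform mixture of $\pi_1,\dots,\pi_T$.

As in earlier analyses of this objective, we assume that step 2 is solved exactly. The algorithm never forms a Taylor expansion.

## 5 Analysis

Define

$$
k=\left\lceil\frac{\log(4H)}{\log(1/\rho)}\right\rceil,\qquad D=\binom{d+k}{k}\le(d+1)^k,\qquad \kappa=e^{R}(1+4\beta\rho H)^2 .
$$

### 5.1 Self-Exploration Needs Only Quasi-Polynomially Many Comparisons

**Theorem 5.1.** *Suppose that Assumptions 4.1 and 4.2 hold. Run Algorithm 1 with $\alpha=\beta\sqrt{dT/(\kappa D)}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R(T)\le C\sqrt{\kappa\,d\,D\,T}\,\log\frac{2HT}{\delta}.
$$

*Consequently, the output is $\varepsilon$-optimal after $\tilde O(\kappa dD/\varepsilon^2)$ comparisons.*

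The proof is in Appendix B. By Proposition 4.4, the theorem applies to transformers in which the attention and feed-forward matrices of every block are trained. Only the range of the true reward appears in an exponent, and $k$ does not depend on $T$, $\varepsilon$ or $\beta$. If $\rho=H^{-\gamma}$ and $H\ge4$, then $k\le\lceil2/\gamma\rceil$, so the bound is polynomial for fixed $\gamma$ and $R$.

A bound through the coverability $\sum_y\max_\theta\pi_\theta(y)$ would not give this result. For example, split a binary response into $d$ equal blocks, and give every token in block $i$ the log-odds $\theta_i/(3d)$. Assumption 4.1 holds by Lemma A.1. If $H\ge d^3/\rho^2$, the two choices $\theta_i=\pm\rho$ give block distributions at constant total variation distance. The coverability is then $e^{\Omega(d)}$.

### 5.2 Every Algorithm Needs Quasi-Polynomially Many Comparisons

Consider one prompt, the vocabulary $\{\pm1\}$, and the policies

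$$
\pi_\theta(a\mid s)=\sigma\bigl(a\,u_\theta(s)\bigr),\qquad
u_\theta(s)=\frac1N\sum_{i=1}^N g_i(s)\,\psi\!\left(\frac{\langle\theta_i,\phi(s)\rangle}{4n}\right). \tag{5.1}
$$

The features $\phi(s)\in\{\pm1\}^n$ and the gates $g_i(s)\in[-1,1]$ are frozen and known. The $Nn\le d$ weights range over $[-\rho,\rho]$. For $\psi=\tanh$, this is one gated feed-forward layer, and Assumption 4.1 holds with uniform $\pi_{\rm ref}$ (Appendix C).

In the next theorem, an algorithm may be randomized, may adaptively compare any two responses, and may output any distribution $\hat\pi$ over responses. We say that it *fails* if, for some reward satisfying Assumption 4.2 with $R=2$, we have $\mathcal J(\pi^*)-\mathcal J(\hat\pi)>1/4$ with probability at least $3/4$.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following hold for all $0<\rho\le1/2$ and $d,H\ge3$.*

*(a) Suppose that $d\ge((\log H)/\rho)^C$ and $H\ge((\log d)/\rho)^C$. There are a network (5.1) with $\psi=\tanh$ and a value $\beta\ge1/(12\log H\log d)$ for which every algorithm making at most $d^{\,ck}$ comparisons fails.*

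*(b) Suppose that $B=\lfloor c\min\{d^{1/2},(\rho^2H)^{1/5}\}\rfloor\ge6$. There are a network (5.1) with $\psi(t)=\max\{t-\rho/8,0\}$ and a value of $\beta$ for which every algorithm making at most $2^B/32$ comparisons fails.*

The proof is in Appendix C. In the range of part (a) we have $H\le\rho^{-k}\le d^k$, so the polynomial factors in Theorem 5.1 are absorbed into $d^{O(k)}$. This gives (1.1).

**Corollary 5.3.** *Let $d,H,\rho$ be as in Theorem 5.2(a). Over all problems satisfying Assumptions 4.1 and 4.2 with $R=2$, the minimax number of comparisons needed to find a $1/4$-optimal policy with probability $1/2$ is $d^{\Theta(k)}$. Algorithm 1 attains this up to the constant in the exponent.*

For fixed $\rho$, no complexity coefficient that controls the regret polynomially can therefore be polynomial in $d$ and $H$ for all smooth networks. Part (b) shows that small weight changes and a Lipschitz activation are not enough for Theorem 5.1.

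### 5.3 Passive Exploration Can Need Exponentially Many Comparisons

Xie et al. (2024) showed that online DPO can fail in a two-armed bandit. The same problem occurs under smooth fine-tuning, even though every token has probability close to $1/2$.

**Proposition 5.4.** *Let $\rho\le1/2$ and $\rho^2H\ge C$. There is a problem satisfying Assumptions 4.1 and 4.2, with $d=1$, $\Theta=\{0,\rho\}$ and $R=1$, that has the following property. Run Algorithm 1 with $\alpha=0$, starting at $\theta=0$ and keeping the current model on ties. With probability at least $1/2$, each of its first $e^{c\rho^2H}$ policies has suboptimality at least $1/2$.*

The proof is in Appendix D. On the same problem, Theorem 5.1 gives constant accuracy after $\rho^{-2}\,\mathrm{polylog}(H)$ comparisons.

## 6 Conclusion & Future Work

For realizable, small-radius fine-tuning of smooth language models with bounded reward, the worst-case cost of exploration is $d^{\Theta(\log H/\log(1/\rho))}$ comparisons in the range of Theorem 5.2(a). One optimism term attains this cost, and no other way of choosing comparisons improves more than the constant in the exponent.

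Three questions remain open. We do not know whether a fixed smooth architecture stays quasi-polynomial at every constant radius, including radii at which its Taylor series diverges. Our upper bound assumes global minimization and says nothing about gradient descent. Finally, the frozen features in the lower bound are chosen adversarially, and pretrained features may admit polynomial bounds.

## Appendix A. Proof of Proposition 4.4

We use Cauchy's method of majorants. Consider a family of functions $g_\omega(\theta)=\sum_{\mathbf j}g_{\omega,\mathbf j}\theta^{\mathbf j}$ on $[-1,1]^d$, indexed by inputs $\omega$. Write $g^0$ for its value at $\theta=0$, and put

$$
\|g\|=\sum_{\mathbf j}\sup_\omega|g_{\omega,\mathbf j}|,\qquad [g]=\|g-g^0\|.
$$

The following rules come from multiplying and summing absolutely convergent series.

* **Products.** We have $\|gg'\|\le\|g\|\|g'\|$. Hence $[gg']\le\|g^0\|[g']+[g]\|g'^0\|+[g][g']$.
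* **Compositions.** Let $g^0=0$ and $\|g\|\le1/2$. If $\psi_\omega(t)=\sum_j\psi_{\omega,j}t^j$ and $|\psi_{\omega,j}|\le M$ for all $\omega$ and $j\ge1$, then $[\psi(g)]\le 2M\|g\|$.
* **Averages.** Let $g'_\omega=\sum_{\omega'}p_{\omega\omega'}g_{\omega'}$, where $p$ does not depend on $\theta$ and $\sum_{\omega'}|p_{\omega\omega'}|\le1$. Then $\|g'\|\le\|g\|$ and $[g']\le[g]$. This includes reindexing a family.

The last rule removes the dependence on the context length and the vocabulary.

**Lemma A.1.** *Let $u(s,a)$ be the change in the logits from $\theta=0$, viewed as a family indexed by $(s,a)$. If $\|u\|\le1/3$, the expansion in Assumption 4.1 holds.*

*Proof.* We have

$$
\log\frac{\pi_\theta(a\mid s)}{\pi_{\rm ref}(a\mid s)}=u(s,a)-\log(1+w(s)),\qquad w(s)=\sum_b\pi_{\rm ref}(b\mid s)\bigl(e^{u(s,b)}-1\bigr).
$$

The product and averaging rules give $\|w\|\le e^{1/3}-1<0.4$. The left side thus has norm at most $1/3-\log0.6<1$. ∎

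*Proof of Proposition 4.4.* View each coordinate of each vector as a family indexed by the text and the position. Suppose that every coordinate computed so far has $[\cdot]\le\eta$, where $\tau\le\eta\le A^{-C_1}$ and $C_1$ is a large absolute constant. We show that every coordinate of the next vector has $[\cdot]\le A^{C_1}\eta$.

1. An affine map gives at most $A\eta+\tau(A+\eta)$.
2. A sum gives at most $2\eta$, and a product at most $3A\eta$.
3. Each activation is holomorphic near the strip $|\mathrm{Im}\,z|\le1$ and is bounded on it by $C(1+|z|)$. By Cauchy's estimate, its Taylor coefficients at any point of $[-A,A]$ are at most $CA$. The composition rule gives $CA\eta$.
4. For a normalization, $[v]\le3A\eta$. Write $v^{-1/2}=(v^0)^{-1/2}(1+w)^{-1/2}$, where $w=(v-v^0)/v^0$ has $\|w\|\le3A^2\eta$. Then $[v^{-1/2}]\le6A^{5/2}\eta$, and the product rule applies.
5. For an attention head, let $p^0_{hh'}$ be the attention weights at $\theta=0$, and let $u_{hh'}$ be the change in the scores. As a family indexed by the text and a pair of positions, $\|u\|\le3A^2\eta$. For a value coordinate $V$, the output is
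$$
\frac{\sum_{h'}p^0_{hh'}\,e^{u_{hh'}}V_{h'}}{1+\sum_{h'}p^0_{hh'}\,(e^{u_{hh'}}-1)} .
$$
By the three rules, the numerator has $[\cdot]\le CA^3\eta$, and the reciprocal of the denominator has $[\cdot]\le CA^2\eta$. Their values at $\theta=0$ are bounded by $A$ and $1$. So the output has $[\cdot]\le CA^3\eta$.

The inputs have $[\cdot]=0$, so the induction starts with $\eta=\tau$. If $\tau\le A^{-2C_1L}$, it runs through all $L$ operations and ends with $\eta\le A^{-C_1}$. The change in the logits has norm at most $\sum_i\max_a|U_{ai}|\,\eta\le A\eta\le1/3$. Lemma A.1 completes the proof. ∎

## Appendix B. Proof of Theorem 5.1

Write $\omega=(x,y,y')$, and let $P_t(\omega)=\nu(x)\pi_t(y\mid x)q_t(y'\mid x)$ be the law of the query in round $t$. Define

$$
\Delta_\theta(x,y)=\log\frac{\pi_\theta(y\mid x)}{\pi^*(y\mid x)},\qquad f_\theta(\omega)=\Delta_\theta(x,y)-\Delta_\theta(x,y').
$$

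The error in the log-odds that $\theta$ predicts for a comparison is $\beta f_\theta$. We abbreviate $\Delta_t=\Delta_{\theta_t}$ and $f_t=f_{\theta_t}$, and set

$$
S_t(\theta)=\sum_{i<t}\mathbb E_{P_i}f_\theta^2,\qquad S=\sum_{t\le T}S_t(\theta_t),\qquad G=1+4\beta\rho H,\qquad \Lambda=\log\frac{2HT}\delta .
$$

By Assumption 4.1, each token's log-ratio against $\pi_{\rm ref}$ is at most $\rho$ in absolute value on $\Theta$. Hence $\beta|f_\theta|\le G$. Note that $\kappa=e^RG^2$.

### B.1 Likelihood

**Lemma B.1.** *With probability at least $1-\delta$, for all $t\le T$ and $\theta\in\Theta$,*

$$
\mathcal L_{t-1}(\theta^*)-\mathcal L_{t-1}(\theta)\le Cd\Lambda-c\,\beta^2S_t(\theta)/\kappa .
$$

*Proof.* Let $\vartheta(u)=\arcsin\sqrt{\sigma(u)}$, so that $\vartheta'(u)\ge e^{-|u|/2}/4$. For Bernoulli laws $p,p'$ with log-odds $u$ and $u+v$, where $|u|\le R$,

$$
1-\sum_o\sqrt{p(o)p'(o)}=1-\cos\bigl(\vartheta(u+v)-\vartheta(u)\bigr)\ge c\,e^{-R}\min\{v^2,1\}.
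$$

For $v=\beta f_\theta(\omega)$, the right side is at least $c\beta^2f_\theta(\omega)^2/\kappa$. Since $1-z\le e^{-z}$, for each fixed $\theta$ the process

$$
\exp\Bigl(\tfrac12\bigl(\mathcal L_{t-1}(\theta^*)-\mathcal L_{t-1}(\theta)\bigr)+c\beta^2S_t(\theta)/\kappa\Bigr)
$$

is a supermartingale starting at $1$.

Choose a $1/(HT)$-net of $\Theta$ in $\ell_\infty$ that consists of at most $(HT)^d$ points of $\Theta$. Ville's inequality and a union bound prove the claim on this net.

Since $|\mathbf j|\rho^{|\mathbf j|-1}\le1$, each token's log-probability is $1$-Lipschitz in $\ell_\infty$ on $[-\rho,\rho]^d$. So every $\theta$ has a net point $\theta'$ with $\beta|f_\theta-f_{\theta'}|\le2/T$. Their losses differ by at most $2$, and $\beta^2S_t(\theta')\ge\beta^2S_t(\theta)/2-4$. The claim for $\theta$ follows. ∎

The next three lemmas hold for every realization of the algorithm.

### B.2 Splitting the Error at One Nat

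Define the events

$$
\mathcal B_t=\{|f_t|>1\},\qquad
\mathcal C_t=\bigl\{\pi_t(y\mid x)\le e^5\pi^*(y\mid x),\ \ q_t(y'\mid x)\le e^5(\pi^*+\pi_{\rm ref})(y'\mid x)\bigr\}.
$$

Put $\bar f_t=\min\{|f_t|,1\}$ and

$$
b_t=\mathbb E_{x\sim\nu,\,y\sim q_t}\Delta_t,\qquad
E_{\rm large}=\sum_t\mathbb E_{P_t}\bigl[|f_t|\mathbf 1_{\mathcal B_t}\bigr],\qquad
E_{\rm small}=\sum_t\mathbb E_{P_t}\bigl[\bar f_t\mathbf 1_{\mathcal C_t}\bigr].
$$

**Lemma B.2.** $\ \mathcal R(T)\le2\beta\bigl(\sum_tb_t+E_{\rm large}+E_{\rm small}\bigr)$.

*Proof.* Let $K_t=\mathbb D_{\rm KL}(\pi_t\,\|\,\pi^*)$ and $K_0=0$. Because $\mathbb E_{\pi_t}e^{-\Delta_t}=1$,

$$
K_t=\mathbb E_{\pi_t}\bigl[\Delta_t-1+e^{-\Delta_t}\bigr].
$$

The integrand is nonnegative and exceeds $4$ when $\Delta_t>5$. So the first condition in $\mathcal C_t$ fails with probability at most $K_t/4$. The second condition always holds if $q_t=\pi_{\rm ref}$, and it fails with probability at most $K_{t-1}/4$ if $q_t=\pi_{t-1}$.

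Pointwise, $f_t\le|f_t|\mathbf 1_{\mathcal B_t}+\bar f_t\mathbf 1_{\mathcal C_t}+\mathbf 1_{\mathcal C_t^c}$. Therefore

$$
K_t=b_t+\mathbb E_{P_t}f_t\le b_t+\mathbb E_{P_t}\bigl[|f_t|\mathbf 1_{\mathcal B_t}\bigr]+\mathbb E_{P_t}\bigl[\bar f_t\mathbf 1_{\mathcal C_t}\bigr]+\frac{K_t+K_{t-1}}4 .
$$

Sum over $t$, move the last terms to the left side, and apply (3.1). ∎

### B.3 Small Errors

**Lemma B.3.** $\ E_{\rm small}\le C\sqrt{\Lambda\,(S+T)}$.

*Proof.* Let $\mu_t=P_t\mathbf 1_{\mathcal C_t}$ and $\mu(\omega)=e^{10}\nu(x)\pi^*(y\mid x)(\pi^*+\pi_{\rm ref})(y'\mid x)$. Then $\mu_t\le\mu$, and $\mu$ has total mass $2e^{10}$. Put $M_t=\mu+\sum_{i<t}\mu_i$. By Cauchy–Schwarz on the support of $\mu$,

$$
E_{\rm small}^2\le\Bigl(\sum_\omega\mu(\omega)\sum_t\frac{\mu_t(\omega)}{M_t(\omega)}\Bigr)\Bigl(\sum_t\sum_\omega M_t(\omega)\bar f_t(\omega)^2\Bigr).
$$

Since $\mu_t/M_t\le1$, we have $\sum_t\mu_t/M_t\le2\sum_t\log(M_{t+1}/M_t)\le2\log(1+T)$. The second factor is at most $2e^{10}T+S$. ∎

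### B.4 Large Errors

**Lemma B.4.** $\ E_{\rm large}\le C\sqrt{D\Lambda\,(S+G^2T/\beta^2)}$.

*Proof.* We first factorize the error. Let $m_{\mathbf j}=\max_{s,a}|\gamma_{\mathbf j}(s,a)|$, and discard the indices with $m_{\mathbf j}=0$. Summing the expansion in Assumption 4.1 over both responses gives

$$
f_t(\omega)=\sum_{\mathbf j}\Gamma_{\mathbf j}(\omega)\bigl(\theta_t^{\mathbf j}-(\theta^*)^{\mathbf j}\bigr),\qquad|\Gamma_{\mathbf j}(\omega)|\le2Hm_{\mathbf j}.
$$

Thus $f_t(\omega)=\langle w_t,X(\omega)\rangle$ in $\ell_2$, where

$$
w_{t,\mathbf j}=\sqrt{m_{\mathbf j}}\;\frac{\theta_t^{\mathbf j}-(\theta^*)^{\mathbf j}}{2\rho^{|\mathbf j|}},\qquad
X_{\mathbf j}(\omega)=\frac{2\rho^{|\mathbf j|}\,\Gamma_{\mathbf j}(\omega)}{\sqrt{m_{\mathbf j}}}.
$$

We have $|w_{t,\mathbf j}|\le\sqrt{m_{\mathbf j}}$ and $|X_{\mathbf j}|\le4H\rho^{|\mathbf j|}\sqrt{m_{\mathbf j}}$. Since $\sum m_{\mathbf j}\le1$ and $4H\rho^k\le1$,

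$$
\|w_t\|_2\le1,\qquad\|X\|_2\le2H,\qquad\sum_{|\mathbf j|>k}X_{\mathbf j}^2\le\frac14. \tag{B.1}
$$

Next we apply an elliptical potential to the large errors only. Let $p_t=P_t(\mathcal B_t)$ and $Q=\sum_tp_t$, so that $Q\le\min\{T,E_{\rm large}\}$. If $Q=0$, there is nothing to prove. Otherwise define

$$
\lambda=\frac SQ+\frac{G^2}{\beta^2}\ge1,\qquad
A_t=\mathbb E_{P_t}\bigl[XX^\top\mathbf 1_{\mathcal B_t}\bigr],\qquad
\Sigma_t=\lambda I+\sum_{i\le t}A_i .
$$

The argument is deterministic, so $\lambda$ may depend on the entire run. We have $\|w_t\|_{\Sigma_t}^2\le\lambda+S_t(\theta_t)+G^2/\beta^2$, which gives $\sum_tp_t\|w_t\|_{\Sigma_t}^2\le2\lambda Q$. Using $|f_t|\le\|w_t\|_{\Sigma_t}\|X\|_{\Sigma_t^{-1}}$ and Cauchy–Schwarz,

$$
E_{\rm large}^2\le2\lambda Q\sum_t\operatorname{tr}(\Sigma_t^{-1}A_t)\le2\lambda Q\,\log\det\Bigl(I+\lambda^{-1}\sum_tA_t\Bigr).
$$

The second inequality follows from concavity of $\log\det$ and telescoping. Each $A_t$ has finite rank, so the determinant is well defined and is the limit of its finite coordinate truncations.

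By Hadamard's inequality, the log-determinant is at most the sum of the logarithms of the diagonal entries. There are at most $D$ indices with $|\mathbf j|\le k$. For the remaining indices we use $\log(1+z)\le z$ and (B.1). The log-determinant is therefore at most $D\log(1+4H^2T)+Q/(4\lambda)$, and

$$
E_{\rm large}^2\le2\bigl(S+G^2T/\beta^2\bigr)D\log(1+4H^2T)+Q^2/2 .
$$

Since $Q\le E_{\rm large}$, the last term can be moved to the left side. ∎

### B.5 Completing the Proof

The optimality of $\theta_t$ gives $\alpha b_t\le\mathcal L_{t-1}(\theta^*)-\mathcal L_{t-1}(\theta_t)$. Let $Z=\beta^2S$. On the event of Lemma B.1, Lemmas B.2–B.4 give

$$
\mathcal R(T)\le\frac{2\beta}\alpha\Bigl(Cd\Lambda T-\frac{cZ}\kappa\Bigr)+C\sqrt{D\Lambda Z}+CG\sqrt{D\Lambda T}.
$$

Maximizing the right side over $Z\ge0$ yields

$$
\mathcal R(T)\le C\Bigl(\frac{\beta\, d\Lambda T}\alpha+\frac{\alpha\kappa D\Lambda}\beta+G\sqrt{D\Lambda T}\Bigr).
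$$

For $\alpha=\beta\sqrt{dT/(\kappa D)}$, each term is at most $C\Lambda\sqrt{\kappa dDT}$. Finally, $\mathcal J$ is concave, so the output mixture has suboptimality at most $\mathcal R(T)/T$. ∎

## Appendix C. Proof of Theorem 5.2

We first check Assumption 4.1 for the tanh network. In the norm of Appendix A, each argument of $\psi$ in (5.1) has norm $1/4$. The Taylor coefficients of $\tanh$ and $\tan$ have the same absolute values, so $\|u_\theta\|\le\tan(1/4)<1/3$. Lemma A.1 applies to the logits $(u_\theta,0)$.

### C.1 A Hidden Reward with Small Logits

Divide the first $B\ell\le H$ tokens into $B$ blocks of odd length $\ell$, with block sums $Y_1,\dots,Y_B$. For $z\in\{\pm1\}^B$, let $\mathcal S_z$ be the set of responses with $\operatorname{sign}Y_b=z_b$ for all $b$. These $2^B$ sets partition the responses. Put $\beta=1/(12B)$ and

$$
\tilde r_z(y)=\min\Bigl\{1,\ \frac2{\sqrt\ell}\min_b\,(z_bY_b)_+\Bigr\},\qquad
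\tilde\pi_z=\pi_{\rm ref}\,e^{\tilde r_z/\beta}/Z .
$$

The reward $\tilde r_z$ vanishes outside $\mathcal S_z$. By symmetry, the normalizer $Z$ does not depend on $z$.

Under the uniform policy, $\mathbb EY_b^2=\ell$ and $\mathbb EY_b^4\le3\ell^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Y_b\ge\sqrt\ell/2)\ge3/32>e^{-3}$. Hence

$$
\beta\log Z\ge1-3\beta B=3/4. \tag{C.1}
$$

Let $s$ be a state whose next token lies in block $b$. Write $w(s)\in\{\pm1\}^{b-1}$ for the signs of its completed blocks.

**Lemma C.1.** *The next-token log-odds of $\tilde\pi_z$ at $s$ are*

$$
\tilde u_z(s)=\mathbf 1\{z_{<b}=w(s)\}\;\chi_{z_b}(s),
$$

*where $\chi_+(s)$ and $\chi_-(s)$ do not depend on $z$, and $|\chi_\pm(s)|\le48B/\sqrt\ell$. After the last block, the log-odds are zero.*

*Proof.* With expectations taken over uniform completions,

$$
\tilde u_z(s)=\log\mathbb E\bigl[e^{\tilde r_z/\beta}\mid s,+1\bigr]-\log\mathbb E\bigl[e^{\tilde r_z/\beta}\mid s,-1\bigr].
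$$

If $z_{<b}\ne w(s)$, every completion has reward zero. Otherwise, flipping all tokens in a later block shows that the expectations do not depend on $z_{>b}$. Flipping one token changes $\tilde r_z/\beta$ by at most $48B/\sqrt\ell$, which gives the bound. Tokens after the last block do not affect the reward. ∎

**Lemma C.2.** *Let $B\ge6$. Suppose that for every $z$ there is a $\theta^z\in\Theta$ with $|u_{\theta^z}(s)-\tilde u_z(s)|\le2^{-B}/H$ at all states. Then every algorithm making $T\le2^B/32$ comparisons fails.*

*Proof.* Define the true reward by $r_z=\beta\log(\pi_{\theta^z}/\pi_{\rm ref})+\beta\log Z$. Its optimal policy is exactly $\pi_{\theta^z}$, and its optimal value is $\beta\log Z$. Because $\log\sigma$ is $1$-Lipschitz, $|r_z-\tilde r_z|\le2^{-B}$. In particular, Assumption 4.2 holds with $R=2$.

Run the algorithm with fair coins in place of labels, and independently draw a uniform $z$. The probability that a queried response lies in $\mathcal S_z$ is at most $2T2^{-B}\le1/16$. By Markov's inequality, the probability that $\hat\pi(\mathcal S_z)>1/4$ is at most $4\cdot2^{-B}\le1/16$.

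When both responses lie outside $\mathcal S_z$, the true label is within total variation distance $2^{-B}$ of a fair coin. We can therefore couple the true run with the fair-coin run at an additional cost of at most $T2^{-B}\le1/32$.

So the true run has $\hat\pi(\mathcal S_z)\le1/4$ with probability at least $3/4$, on average over $z$ and hence for some $z$. On this event, $\mathcal J(\hat\pi)\le\mathbb E_{\hat\pi}r_z\le1/4+2^{-B}$. By (C.1), the suboptimality exceeds $1/4$. ∎

It remains to express the indicator in Lemma C.1 with few weights.

### C.2 Isolating a High-Degree Term

For odd $p$, the binomial theorem gives $\sin^p t=\sum_ja_j\sin(jt)$, where $j$ ranges over $1,3,\dots,p$ and $\sum_j|a_j|=1$. Define

$$
F(u)=\sum_ja_j\tanh(ju/p).
$$

**Lemma C.3.** *We have $|F(u)|\le(4|u|)^p$ for all real $u$, and $F(u)\ge(u/50)^p$ for $0<u\le1/2$.*

*Proof.* The classical identity $\tanh t=\int_0^\infty\sin(\xi t)/\sinh(\pi\xi/2)\,d\xi$ gives

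$$
F(u)=\int_0^\infty\frac{\sin^p(\xi u/p)}{\sinh(\pi\xi/2)}\,d\xi .
$$

Since $\sinh(\pi\xi/2)\ge\xi e^{\xi/2}/2$, we obtain $|F(u)|\le2(2|u|/p)^p(p-1)!\le(4|u|)^p$.

For the lower bound, split the integral into intervals of length $\pi p/u$. The pieces alternate in sign. Each is at most half the preceding one in absolute value, because $\sinh(t+t')\ge e^{t'}\sinh t$ for $t,t'\ge0$. So $F(u)$ is at least half the first piece.

The first interval contains $[p,p+1]$. There, $\sin(\xi u/p)\ge u/2$ and $1/\sinh(\pi\xi/2)\ge2e^{-\pi p}$. Thus $F(u)\ge(u/(2e^\pi))^p\ge(u/50)^p$. ∎

### C.3 Proof of Part (a)

**Parameters.** Let $p$ be the largest odd integer with $(200/\rho)^p\le H^{1/4}$. Set

$$
B=\Bigl\lfloor\frac p{32}\log_2d\Bigr\rfloor,\qquad N=B(p+1),\qquad n=\lfloor d/N\rfloor,
$$

and let $\ell$ be the largest odd integer at most $H/B$.

The hypotheses imply $d,H\ge\rho^{-C}\ge2^C$. For large $C$, we have $1\le p\le\log H$, $6\le B\le\log H\log d$ and $\ell\ge H/(3B)$. In particular, $\beta\ge1/(12\log H\log d)$. The maximality of $p$ gives $H\le(200/\rho)^{12p}$. Since $B$ and $N$ are bounded by fixed powers of $\log H\log d$, the hypotheses also give, for large $C$,

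$$
H\le d^{p/16},\qquad n\ge\max\{\sqrt d,\,9B^2\},\qquad\frac{48BN}{\sqrt\ell}\le H^{-1/4}. \tag{C.2}
$$

**Features.** Assign a vector $v_w\in\{\pm1\}^n$ to each sign string $w$ of length less than $B$, so that

$$
|\langle v_w,v_{w'}\rangle|/n\le n^{-1/4}\qquad\text{for all }w\ne w'.
$$

Such vectors exist. By Hoeffding's inequality and a union bound, a random assignment fails with probability at most $4^Be^{-\sqrt n/2}<1$. Set $\phi(s)=v_{w(s)}$ within the blocks, and choose $\phi(s)$ arbitrarily after them.

**Gates.** Index the $N$ hidden units by triples $(b,\epsilon,j)$, where $b\le B$, $\epsilon\in\{\pm1\}$ and $j\le p$ is odd. Put

$$
g_{b,\epsilon,j}(s)=\frac{N\,a_j\,\chi_\epsilon(s)}{F(\rho/4)}
$$

when the next token lies in block $b$, and put $g_{b,\epsilon,j}(s)=0$ otherwise. Lemma C.3 gives $F(\rho/4)\ge(\rho/200)^p\ge H^{-1/4}$. By Lemma C.1 and (C.2), $N|\chi_\epsilon(s)|/F(\rho/4)\le1$, so the gates lie in $[-1,1]$. Neither the features nor the gates depend on $z$.

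**Weights.** For each $z$, take

$$
\theta^z_{b,\epsilon,j}=\rho\,\frac jp\,\mathbf 1\{z_b=\epsilon\}\,v_{z_{<b}}\in[-\rho,\rho]^n .
$$

At a state whose next token lies in block $b$, equation (5.1) becomes

$$
u_{\theta^z}(s)=\frac{\chi_{z_b}(s)}{F(\rho/4)}\;F\!\left(\frac\rho4\cdot\frac{\langle v_{z_{<b}},v_{w(s)}\rangle}n\right).
$$

If $z_{<b}=w(s)$, this equals $\tilde u_z(s)$. Otherwise $\tilde u_z(s)=0$, and Lemma C.3 and (C.2) give

$$
|u_{\theta^z}(s)|\le n^{-p/4}\le d^{-p/8}\le d^{-p/16}/H\le2^{-B}/H .
$$

After the last block, both log-odds vanish. Lemma C.2 therefore applies, and every algorithm making at most $2^B/32$ comparisons fails.

For large $C$, we have $2^B/32\ge d^{p/32}/64\ge d^{p/64}$. Moreover,

$$
p\ge\frac{\log H}{12\log(200/\rho)}\ge\frac{\log H}{108\log(1/\rho)}\ge\frac k{324}.
$$

This proves part (a). ∎

### C.4 Proof of Part (b)

Choose $\ell$ as above, and take $n=12B$ and $N=2B$. Since $4^Be^{-n/8}<1$, the vectors $v_w$ can be chosen with $|\langle v_w,v_{w'}\rangle|\le n/2$ for $w\neq w'$. Again set $\phi(s)=v_{w(s)}$.

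Index the units by $(b,\epsilon)$. Give unit $(b,\epsilon)$ the gate $8N\chi_\epsilon(s)/\rho$ in block $b$ and the gate zero elsewhere. Set $\theta^z_{b,\epsilon}=\rho\,\mathbf 1\{z_b=\epsilon\}\,v_{z_{<b}}$.

In block $b$, this unit outputs $\rho/8$ if $z_b=\epsilon$ and $z_{<b}=w(s)$, and it outputs zero otherwise. Thus $u_{\theta^z}=\tilde u_z$ exactly. The network has $24B^2$ weights, and its gates are at most $768B^2\sqrt{3B/H}/\rho$ in absolute value. For small enough $c$, these quantities are at most $d$ and $1$, respectively. Lemma C.2 completes the proof. ∎

## Appendix D. Proof of Proposition 5.4

Use one prompt, tokens in $\{\pm1\}$ and the uniform reference policy. Let $Y=\sum_hy_h$, and define

$$
a=\frac\rho{216},\qquad\beta=\frac1{36a^2H},\qquad r(y)=\min\Bigl\{1,\Bigl(\frac Y{aH}-1\Bigr)_+\Bigr\}.
$$

For large $C$, we have $\beta\le1$. Flipping one token changes $r/\beta$ by at most $72a=\rho/3$. As in Lemma C.1, the log-odds $u^*(s)$ of $\pi^*$ therefore satisfy $|u^*(s)|\le\rho/3$. Let $\pi_\theta$ have log-odds $\theta u^*(s)/\rho$. Lemma A.1 gives Assumption 4.1, and Assumption 4.2 holds with $\theta^*=\rho$ and $R=1$.

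As long as every sampled response has reward zero, the two models in $\Theta$ have equal DPO loss, so the learner stays at $\theta=0$. By Hoeffding's inequality, a uniform response has positive reward with probability at most $e^{-a^2H/2}$. With probability at least $1/2$, no such response appears in the first $\lfloor e^{a^2H/2}/4\rfloor$ rounds. The same tail bound gives $\mathcal J(\pi_{\rm ref})\le e^{-a^2H/2}$.

Now consider the policy with independent tokens of mean $3a$. It has reward $1$ with probability at least $1-e^{-a^2H/2}$, and its divergence from $\pi_{\rm ref}$ is at most $9a^2H$. Hence $\mathcal J(\pi^*)\ge3/4-e^{-a^2H/2}$. For large $C$, the suboptimality of $\pi_{\rm ref}$ is at least $1/2$. ∎

In this problem, $D=k+1=O(\log H)$ and $\kappa=O(\rho^{-2})$. Theorem 5.1 then gives the bound for self-exploration stated after the proposition.
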